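# The sample complexity of value determination with general function approximators

Claude

*Autonomous unpublished manuscript*

## Abstract

How much experience is needed to learn a value function with a general hypothesis class, and how does the answer depend on the lookahead? This paper answers both questions, up to logarithmic factors, for data consisting of $n$ independent on-policy segments of $j$ steps. Let $K=1/(1-\gamma^j)$. We give an algorithm for any hypothesis class whose squared estimation error is the sum of two supervised-learning quantities: the error of regression from $n/K$ examples, and $K$ times the square of the agnostic learning rate at $n$ examples. Both terms are necessary even when the class contains the true value function. We prove this for Lipschitz functions, and for every convex symmetric class of dimension at least four once a single feature is adjoined. The result has a sharp threshold. If the fat-shattering dimension grows as $\delta^{-p}$ with $p\le2$, one-step transitions are as informative per transition as Monte Carlo rollouts. If $p>2$, their cost at fixed accuracy grows as the horizon to the power $p/2$, while the cost of rollouts stays linear.

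## 1 Introduction

There are two classical ways to learn the value function of a policy. Monte Carlo methods follow the policy for a full horizon and regress on the returns. Temporal-difference (TD) methods [Sutton, 1988] look only a few steps ahead and rely on their own estimates for the rest. The choice between them rests on how much data each needs.

Tsitsiklis and Van Roy [1997] proved that TD converges for linear classes. Papavassiliou and Russell [1999] reached arbitrary classes with the Bridge algorithm, which reduces value determination with $j$-step lookahead to agnostic learning. They expected long lookahead to be expensive because of its variance. They left open how the sample complexity depends on $j$ and on the accuracy of the agnostic learner.

Later work treats special cases. The optimal dependence on the horizon is known for tables [Azar *et al.*, 2013]. Sharp rates are known for kernel classes under spectral conditions [Duan *et al.*, 2021; Duan and Wainwright, 2022], and for smooth classes at a fixed horizon [Chen and Qi, 2022]. Tournaments handle arbitrary finite classes [Xie and Jiang, 2021; van der Laan *et al.*, 2026]. For control with a finite class, Xi and Xie [2026] obtain linear dependence on the horizon when states can be resampled, and prove a quadratic lower bound for off-policy data. To our knowledge, the joint dependence on a general class, the horizon and the lookahead has not been determined.

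This paper determines it. Informally, the number of segments needed for accuracy $\epsilon$ is

$$K\cdot n_{\rm regression}(\epsilon)\;+\;n_{\rm agnostic}\big(\epsilon/\sqrt K\big).$$

The first term corresponds to the Monte Carlo cost. The second is the price of short lookahead, and it is a statistical converse to the Bridge reduction. *Even when the class contains the true value function, one needs enough data to learn the class agnostically to accuracy $\epsilon/\sqrt K$.* The upper bound assumes nothing about mixing, smoothness of the transitions, or closure of the class under backups. The results concern samples; our algorithm is not computationally efficient.

Section 2 gives definitions. Section 3 shows that least-squares TD wastes data even with one parameter. Section 4 presents the Echo algorithm and its error bound, and Section 5 proves the matching lower bounds. Section 6 discusses related techniques.

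## 2 Definitions

### 2.1 Chains and segments

An *instance* is a Markov chain with rewards on a state space $S$, together with a stationary distribution $\pi$. Both are unknown. The discount factor is $\gamma$. Rewards are scaled to lie in $[0,1-\gamma]$, so the true value function $V^*$ takes values in $[0,1]$. Norms and inner products are those of $L^2(\pi)$.

A *segment* records the states and rewards of $j$ steps from a start state drawn from $\pi$. Different segments are independent. Put

$$\zeta=\gamma^j,\qquad \kappa=1-\zeta,\qquad K=1/\kappa,\qquad K_1=1/(1-\gamma).$$

Let $X$ and $X'$ be the first and last states of a segment, and let $Y$ be its discounted reward. Then

$$X,X'\sim\pi,\qquad 0\le Y\le\kappa,\qquad \mathbf E[Y+\zeta V^*(X')\mid X]=V^*(X).\tag{1}$$

For $j\le K_1$ we have $j(1-\gamma)/2\le1-\gamma^j\le j(1-\gamma)$, and so

$$K/2\le K_1/j\le K.\tag{2}$$

### 2.2 Function approximation

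A hypothesis class $\mathcal H$ is a set of functions from $S$ to $[0,1]$, subject to the usual measurability conventions. Let $\mathrm{opt}=\inf_{h\in\mathcal H}\|h-V^*\|$. The *minimax error* is

$$\mathcal R(\mathcal H)=\inf_{\hat V}\ \sup_{\text{instances with }V^*\in\mathcal H}\mathbf E\|\hat V-V^*\|^2 .$$

Here $\hat V$ is any estimator that sees $n$ whole segments, and it need not lie in $\mathcal H$.

Points $x_1,\dots,x_d$ are *$\delta$-shattered* if there are numbers $r_i$ such that, for every $\omega\in\{\pm1\}^d$, some $h\in\mathcal H$ has $\omega_i(h(x_i)-r_i)\ge\delta$ for all $i$. The fat-shattering dimension $d(\delta)$ is the supremum of such $d$. Define

$$\alpha(m)=\sup_{\delta>0}\ \min\Big\{\delta^2,\frac{d(\delta)}m\Big\},\qquad \beta(n)=\sup_{\delta>0}\ \delta^2\min\Big\{1,\frac{d(\delta)}n\Big\}.$$

Up to logarithms, $\alpha(m)$ is the usual squared-error rate of well-specified regression. Likewise $\sqrt{\beta(n)}$ is the distribution-free rate of uniform convergence, which governs agnostic learning under absolute loss. These readings explain our terminology and are not used in the proofs.

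The letters $C$ and $c$ denote positive constants, absolute unless stated otherwise. We use two published facts.

**Fact A** [Alon *et al.*, 1997; Anthony and Bartlett, 1999, Theorem 12.8]. *Given at most $2n$ points and $\delta\in(0,1]$, there is a subset of $\mathcal H$ (a $\delta$-cover) such that each hypothesis is within $\delta$ of one of its members at all the points. Its size is at most $e^{\ell(\delta)}$, where*

$$\ell(\delta)=C\big(1+\min\{2n,d(\delta/16)\}\big)\ln^2(4n/\delta)\ \ge1 .$$

**Fact B** [Freedman, 1975]. *Let $D_t$ be martingale differences with $|D_t|\le B$, and let $\mathbf E_t$ denote expectation given the past. For fixed $0<\mu\le1/B$, with probability at least $1-e^{-L}$,*

$$\sum_tD_t\le\mu\sum_t\mathbf E_tD_t^2+L/\mu .$$

## 3 Inefficiency of TD

Take $j=1$ and $K=\tau^2$ for an integer $\tau\ge2$. The chain waits in a rest state, which it leaves with probability $1-\gamma$ per step. It then walks down a corridor with positions $1,\dots,2\tau$. The corridor forks after position $\tau$, and a fair coin selects the branch. Each branch leads to its own end state, from which the chain returns to rest with probability $1-\gamma$ per step. The reward is $\frac34(1-\gamma)$ in one end state and $\frac14(1-\gamma)$ everywhere else.

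Let $\psi=1-|i-\tau|/\tau$ at position $i$, and $\psi=0$ off the corridor. Take $\mathcal H=\{V^*+\theta\psi:|\theta|\le\frac14\}$. Each position has stationary mass $\Theta(\tau^{-2})$, so $\|\psi\|^2=\Theta(1/\tau)$. Least-squares TD returns

$$\hat\theta=\frac{\sum_t\psi(X_t)\,\big(Y_t+\gamma V^*(X_t')-V^*(X_t)\big)}{\sum_t\psi(X_t)\,\big(\psi(X_t)-\gamma\psi(X_t')\big)} .$$

Suppose $n\ge K^2$. A term of the denominator has mean

$$(1-\gamma)\|\psi\|^2+\tfrac\gamma2\mathbf E(\psi(X)-\psi(X'))^2=\Theta(\tau^{-3})$$

and second moment $O(\tau^{-3})$. The denominator therefore has second moment $O(n^2\tau^{-6})$.

A term of the numerator vanishes except at the fork, where it is a fair sign times $\gamma^{\tau+1}/(4+4\gamma)=\Theta(1)$. By the Paley–Zygmund inequality, the numerator has magnitude at least $c\sqrt n/\tau$ with constant probability.

Applying Markov's inequality to the denominator, we get $|\hat\theta|\ge c\tau^2/\sqrt n$ with constant probability. The squared error is then at least $cK^{3/2}/n$, even if $\hat\theta$ is truncated to $[-\frac14,\frac14]$. We will see that $K/n$ is attainable up to logarithms.

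## 4 The Echo Algorithm

The algorithm estimates inner products $\langle\phi,V^*\rangle$ with a subroutine, **Probe**, and uses them to choose among finitely many candidates. This section describes Probe. The remaining steps are in the Appendix.

Probe runs TD backward in time. For any bounded function $W$, define the backward error

$$e=W(X')-\zeta W(X)-\kappa\phi(X').$$

Since $\mathbf E[W(X')V^*(X')]=\mathbf E[W(X)V^*(X)]$, equation (1) gives

$$\mathbf E[W(X)Y]-\kappa\langle\phi,V^*\rangle=\mathbf E[e\,V^*(X')].\tag{3}$$

Weighted rewards thus reveal $\langle\phi,V^*\rangle$ as soon as the backward error is uncorrelated with $V^*$. We do not try to solve the backward Bellman equation, whose solution may be arbitrarily complicated. An online learner only has to keep $e$ uncorrelated with the hypotheses.

The learner uses a *dictionary*: finite sets of functions $G_0,\dots,G_M$, each closed under negation. Members of $G_k$ are bounded in magnitude by $b_k$, where $\sum_kb_k\le10$. Given numbers $l_k\ge\max\{1,\ln|G_k|\}$, put

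$$G=G_0+\dots+G_M,\qquad \Gamma=\sum_kb_k\sqrt{l_k},\qquad \epsilon_G=\min_{g\in G}\|g-V^*\|.$$

**Probe**$(\phi,s)$. Set $\lambda=s\sqrt{n\kappa}/\Gamma$ and $\nu_k=\sqrt{l_k}/(2b_k\lambda\Gamma)$. For the segments $t=1,\dots,n$:

1. Let $g_{k,t}$ be the average of the functions $g\in G_k$ under weights proportional to $\exp\big(-\nu_k\sum_{i<t}e_i\,g(X_i')\big)$.
2. Let $U_t=\lambda\sum_kg_{k,t}$, and let $W_t$ be $U_t$ truncated to $[-1,1]$.
3. Let $e_t=W_t(X_t')-\zeta W_t(X_t)-\kappa\phi(X_t')$.

Return $\frac Kn\sum_tW_t(X_t)Y_t$.

### 4.1 Error bound for the Echo algorithm

The first lemma holds for every data sequence.

**Lemma 1** *If $|\phi|\le1$, then for every $g\in G$,*

$$\sum_t\Big(e_tW_t(X_t')-\tfrac14e_t^2\Big)+\lambda\Big|\sum_te_t\,g(X_t')\Big|\le2n\kappa s^2 .$$

*Proof.* At level $k$, the losses in round $t$ lie in an interval of length $2b_k|e_t|$. By Hoeffding's lemma, the logarithm of the total weight increases in that round by at most $-\nu_ke_tg_{k,t}(X_t')+\nu_k^2b_k^2e_t^2/2$. Compare the final total with the weight of any one $g_k\in G_k$:

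$$\sum_te_t\,(g_{k,t}-g_k)(X_t')\le\frac{l_k}{\nu_k}+\frac{\nu_kb_k^2}2\sum_te_t^2 .$$

Summing over $k$ and multiplying by $\lambda$ gives

$$\sum_te_t\,(U_t-\lambda g)(X_t')\le2\lambda^2\Gamma^2+\tfrac14\sum_te_t^2 .$$

The same holds for $-g$, and $\lambda^2\Gamma^2=n\kappa s^2$.

It remains to replace $U_t$ by $W_t$. If $U_t(X_t')>1$, then $e_t\ge1-\zeta-\kappa=0$. Similarly $e_t\le0$ if $U_t(X_t')<-1$. So $e_tW_t(X_t')\le e_tU_t(X_t')$ always. ∎

The next lemma is the main step. Stationarity makes the first sum in Lemma 1 control the size of the backward errors. Their mean square is then only of order $s^2/K$, which saves a factor $\sqrt K$ in every source of error.

**Lemma 2** *Let $|\phi|\le1$, $L\ge1$ and $s\ge\max\{\|\phi\|,\sqrt{KL/n}\}$. With probability at least $1-3e^{-L}$,*

$$\big|\mathrm{Probe}(\phi,s)-\langle\phi,V^*\rangle\big|\le Cs\sqrt K\Big(\epsilon_G+\frac{\Gamma+\sqrt L}{\sqrt n}\Big).$$

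*Proof.* Fix $g\in G$ attaining $\epsilon_G$. Write $w=W_t(X_t)$, $w'=W_t(X_t')$, $y=\zeta w+\kappa\phi(X_t')$ and $v_t=\mathbf E_te_t^2$.

Since $e_t=w'-y$, we have $2e_tw'=e_t^2+w'^2-y^2$. By convexity, $y^2\le\zeta w^2+\kappa\phi(X_t')^2$. The function $W_t$ is determined by the past, so $\mathbf E_tw^2=\mathbf E_tw'^2=\|W_t\|^2$. Therefore $Z_t=e_tw'-e_t^2/4$ satisfies

$$\mathbf E_tZ_t\ge\tfrac14v_t+\tfrac\kappa2\|W_t\|^2-\tfrac\kappa2s^2 .$$

Since $|e_t|\le2$, we also have $|Z_t|\le\frac32|e_t|\le3$. Fact B with $\mu=1/18$ shows that, with probability at least $1-e^{-L}$,

$$\sum_t Z_t\ge\sum_t\mathbf E_tZ_t-\tfrac18\sum_t v_t-18L .$$

Combining this with Lemma 1 and $L\le n\kappa s^2$ gives

$$\sum_t\Big(\tfrac18v_t+\tfrac\kappa2\|W_t\|^2\Big)+\lambda\Big|\sum_te_tg(X_t')\Big|\le21\,n\kappa s^2.\tag{4}$$

Put $Q_t=wY_t-e_tg(X_t')$. By (3),

$$wY_t-\kappa\langle\phi,V^*\rangle=(Q_t-\mathbf E_tQ_t)+e_tg(X_t')+\mathbf E_t\big[e_t\,(V^*-g)(X_t')\big].$$

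We sum each of the three terms over $t$.

- We have $|Q_t|\le21$ and $\mathbf E_tQ_t^2\le2\kappa^2\|W_t\|^2+200v_t$. By (4), these second moments sum to at most $Cn\kappa s^2$. Apply Fact B to both signs with $\mu=\frac1{42}\sqrt{L/(n\kappa s^2)}$. Except with further probability $2e^{-L}$, the first sum has magnitude at most $Cs\sqrt{n\kappa L}$.
- By (4), the second sum has magnitude at most $21s\Gamma\sqrt{n\kappa}$.
- By Cauchy–Schwarz and (4), the third has magnitude at most $\epsilon_G\sum_t\sqrt{v_t}\le13\,\epsilon_G\,ns\sqrt\kappa$.

Dividing by $n\kappa$ proves the lemma. ∎

The full algorithm builds its dictionary from covers of $\mathcal H$ at all scales, which makes $\Gamma^2/n$ at most about $\beta(n)$. It probes only differences of members of one coarse cover, and the union bound over these contributes $\alpha(n/K)$.

**Theorem 1** *Let $\mathcal H$ be any class, and let $\gamma\in(0,1)$, $j\ge1$, $n\ge2$ and $\eta\in(0,1)$. On every instance, Echo uses $3n$ segments and returns $\hat V\in\mathcal H$ such that, with probability at least $1-\eta$,*

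$$\|\hat V-V^*\|^2\le C\Big[K\,\mathrm{opt}^2+\Big(\alpha(n/K)+K\beta(n)+\frac Kn\Big)\ln^4n+\frac{K\ln(1/\eta)}n\Big].$$

*For finite $\mathcal H$, a variant achieves $CK\big(\mathrm{opt}^2+\ln(2|\mathcal H|/\eta)/n\big)$.*

The proof is completed in the Appendix. A factor of order $K$ in front of $\mathrm{opt}^2$ is already unavoidable for linear classes with $j=1$ [Mou *et al.*, 2020].

### 4.2 The example revisited

The class in Section 3 has $d(\delta)\le1$, so Theorem 1 gives squared error $O(K\ln^4n/n)$. At $n=K^2$ this is $O(K^{-1}\ln^4K)$, whereas least-squares TD has squared error at least $cK^{-1/2}$.

## 5 Matching Lower Bounds

### 5.1 Two hard families

Our constructions need one large direction in the class, along with many small ones. Put $u_i=(i-\frac{d+1}2)/d$ for $1\le i\le d$. We say that $\mathcal H$ has a *$(d,\delta)$-ramp of slope $A\in(0,\frac12]$* if there are distinct states $z_1,\dots,z_d$ with the following property. For every $a\in[0,A]$ and all $c_1,\dots,c_d\in[-\delta,\delta]$, some $h\in\mathcal H$ has

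$$h(z_i)=\tfrac12+au_i+c_i\quad\text{for all }i.$$

Necessarily $\delta\le\frac12$. We write $u(z_i)=u_i$.

**Theorem 2** *Let $\gamma\ge\frac12$ and $j\le K_1$. Suppose that $\mathcal H$ has a $(d,\delta)$-ramp of slope $A$, with $d\ge4$. Then, with $c$ depending only on $A$:*

*(a) $\mathcal R(\mathcal H)\ge c\min\{\delta^2,\ Kd/n\}$.*

*(b) If $\delta^{-2}\le d\le n$, then $\mathcal R(\mathcal H)\ge c\min\{1,\ K\delta^2d/(n\ln d)\}$.*

The chains below live on ramp points. It suffices to match $V^*$ with some $h\in\mathcal H$ there. Every unused state $x$ can be made absorbing, with reward $(1-\gamma)h(x)$ and no stationary mass.

*Proof of (a).* Form the $q=\lfloor(d-2)/2\rfloor\ge d/5$ pairs $(z_i,z_{d+1-i})$, $2\le i\le q+1$. Give each pair a sign $\omega_i$, and set $t_i=\omega_it$ and $t_{d+1-i}=-\omega_it$, where

$$t^2=\min\{\delta^2,\ qK_1/(4nj)\}.$$

At each step the chain stays put with probability $\gamma$, and otherwise it moves. From a paired point $z_i$ it moves to $z_d$ with probability $(1+t_i)/2$, and to $z_1$ otherwise. From $z_1$ or $z_d$ it moves to a uniformly chosen paired point. For all signs, the stationary distribution puts mass $\frac14$ on each end and $\frac1{4q}$ on each paired point.

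The reward at $z_i$ is $(1-\gamma)(\frac12+(1+\gamma)Au_i)$, which lies in $[0,1-\gamma]$. Put $t_1=t_d=0$. Substitution into the Bellman equation shows that

$$V^*(z_i)=\tfrac12+Au_i+\frac{\gamma Au_d}{1+\gamma}\,t_i .$$

So $V^*\in\mathcal H$. At a paired point the last term has magnitude at least $At/8$.

Now flip one sign. The divergence between the two exit distributions at either affected point is $t\ln\frac{1+t}{1-t}\le4t^2$. By the chain rule, the Kullback–Leibler divergence between the two data distributions is at most

$$nj\cdot\tfrac1{2q}\cdot(1-\gamma)\cdot4t^2\le\tfrac12 .$$

By Pinsker's inequality their total variation distance is at most $\frac12$. Under uniformly random signs, any rule therefore guesses each sign wrongly with probability at least $\frac14$. Summing over one point from each pair gives $\mathcal R\ge\frac1{16}(At/8)^2$, and (2) finishes the proof. ∎

For (b) we compare two worlds. In one, the chain sweeps along the whole ramp, so its value function is nearly flat. In the other it is trapped near its start, so its value function follows the ramp. The perturbations $c_i$ make both value functions exactly representable. The difference between the worlds is hidden in parities that short segments do not reveal.

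*Proof of (b).* **Parameters.** Put

$$m=\lceil2\ln(4d)\rceil,\qquad\rho=\frac d{32nj},\qquad K'=1+\frac{\gamma\rho}{1-\gamma}\ \ge\ \rho K_1\ \ge\ \frac{Kd}{64n}.$$

Choose an absolute $c_0\in(0,1]$ such that $c_0\sqrt d\le d/(2m)$ for all $d\ge4$, and let

$$\Lambda=\Big\lfloor\min\big\{\sqrt{K'/m},\ c_0A/\delta\big\}\Big\rfloor .$$

The minimum in statement (b) is at most $C\delta^2(\Lambda+1)^2$, with $C$ depending on $A$. It is also at most $Kd/n$. If $\Lambda<96$, then (b) follows from (a). So assume $\Lambda\ge96$; it suffices to prove $\mathcal R\ge c\delta^2\Lambda^2$.

**The chain.** Since $\Lambda\le c_0\sqrt d\le d/(2m)$, the integer $q=\lfloor d/(2m\Lambda)\rfloor$ is positive, and $d'=2m\Lambda q\ge d/2$. Take $d'$ consecutive ramp points, as centrally as possible, and cut them into $\Lambda$ equal consecutive runs. Split each run into $q$ *boxes* of $2m$ points. Form $q$ *rows*, each with one box from every run, in left-to-right order.

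Label the points of a box $(i,y)$, with stage $i\in\{1,\dots,m\}$ and lane $y\in\{0,1\}$. Each box has its own hidden bits $\xi_1,\dots,\xi_m$. Define a map $\sigma$ as follows, where $y'=y\oplus\xi_i$.

- If $i<m$, then $(i,y)$ goes to $(i+1,y')$ in the same box.
- If $i=m$, it goes to $(1,y')$ in the adjacent box of the row: on the right if $y'=0$, and on the left if $y'=1$.
- If that box does not exist, it goes to $(1,1-y')$ in its own box.

This map is a permutation. The chain applies $\sigma$ with probability $\rho$ and otherwise stays put, so the uniform distribution $\pi$ on the $d'$ points is stationary. The reward at $z$ is $(1-\gamma)(\frac12+au(z))$, where $a=\delta\Lambda/8\le A$. With $\gamma'=1-1/K'$, the Bellman equation gives

$$V^*=\tfrac12+aU,\qquad U(z)=(1-\gamma')\sum_{k\ge0}\gamma'^k\,u(\sigma^kz).$$

**The two worlds.** Suppose that the bits of every box have odd parity. Then every box sends the chain back the way it came. Each orbit of $\sigma$ stays within two adjacent boxes, so $|U-u|\le2/\Lambda$.

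Suppose instead that every box has even parity. Then each row is a single orbit of length $2m\Lambda$. The mean $\bar u$ of $u$ over a row satisfies $|\bar u|\le1/\Lambda+1/(2d)\le2/\Lambda$. The partial sums $S_k=\sum_{i\le k}(u(\sigma^iz)-\bar u)$ vanish after each period, so $|S_k|\le2m\Lambda$. Summation by parts gives

$$|U(z)-\bar u|=(1-\gamma')^2\Big|\sum_k\gamma'^kS_k\Big|\le\frac{2m\Lambda}{K'}\le\frac2\Lambda .$$

Hence $|U|\le4/\Lambda$.

Since $4a/\Lambda=\delta/2$, we have $V^*\in\mathcal H$ in both worlds. Also $\|u\|^2\ge(d'^2-1)/(12d^2)\ge1/64$. Any odd-world value function and any even-world value function are therefore at distance at least $a(\frac18-\frac6\Lambda)\ge a/16$.

**Indistinguishability.** In each world, draw the bits of the boxes independently and uniformly subject to their parity. Given the bits, the probability of a data set is a factor that does not depend on them, times the indicator that they agree with the observed moves. A move from stage $i$ involves only the bit $\xi_i$ of its box.

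Call a data set *sparse* if fewer than $m$ moves start in each box. Any $m-1$ bits of a box are uniform under both parities. So every sparse data set has the same probability in the two worlds.

Fix the bits and one box. A segment makes $B\sim\mathrm{Binomial}(j,\rho)$ moves; let $T$ be the number that start in this box. Given $B$, each move starts at a uniformly distributed point, so $\Pr[T>0\mid B]\le2mB/d'$. Since $j\rho\le1/32$,

$$\mathbf E[Be^B]=j\rho\,e\,(1+(e-1)\rho)^{j-1}\le3j\rho .$$

It follows that

$$\mathbf Ee^T\le1+\frac{6mj\rho}{d'}\le e^{3m/(8n)} .$$

By Markov's inequality, the $n$ segments make $m$ or more moves from this box with probability at most $e^{-5m/8}\le1/(4d)$. There are at most $d$ boxes, so the data are sparse with probability at least $\frac34$.

The two worlds are thus within total variation distance $\frac14$. In one of them, any given estimator errs by at least $a/32$ with probability at least $\frac38$. Hence $\mathcal R\ge c\delta^2\Lambda^2$. ∎

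Reducibility of these chains is inessential. An arbitrarily small probability of jumping to a uniform point makes them irreducible, and the unused margin $\delta/2$ absorbs the change in $V^*$.

### 5.2 The minimax error

For a class $\mathcal F$ on $S$, let $\mathcal F^+$ be the class on $S\times[0,1]$ obtained by adjoining one feature:

$$\mathcal F^+=\{(x,v)\mapsto(1-a)f(x)+av\ :\ f\in\mathcal F,\ a\in[0,1]\}.$$

Some such provision is needed in a general lower bound, since a class of small diameter has small minimax error at every horizon.

**Corollary 1** *Let $\mathcal F$ be convex and closed under $f\mapsto1-f$, and suppose it $\delta_0$-shatters four points for some $\delta_0>0$. Let $\alpha$ and $\beta$ be those of $\mathcal F$, and put*

$$\Phi=\min\{1,\ \alpha(n/K)+K\beta(n)\}.$$

*For all $n\ge6$, $\gamma\ge\frac12$ and $1\le j\le K_1$,*

$$\frac{c\,\Phi}{\ln n}\ \le\ \mathcal R(\mathcal F^+)\ \le\ C\,\Phi\ln^4n,$$

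*where $c$ and $C$ depend only on $\delta_0$.*

*Proof.* **Upper bound.** Combine a $\delta/2$-cover of $\mathcal F$ with a grid of spacing $\delta/2$ for $a$. This gives Fact A for $\mathcal F^+$ in terms of the dimension of $\mathcal F$, with 32 in place of 16. The proof of Theorem 1 uses the class only through Fact A, and this change affects only constants.

Apply that theorem with $\lfloor n/3\rfloor$ in place of $n$ and with $\eta=1/n$. Scaling the argument of $\alpha$ or $\beta$ by a constant changes its value by at most a constant factor. The terms in $K/n$ are absorbed because $\beta(n)\ge\delta_0^2/n$.

**Lower bound.** Let $\mathcal F$ $\delta$-shatter $x_1,\dots,x_d$, with $f_\omega$ realizing the pattern $\omega$. The function $(f_\omega+1-f_{-\omega})/2$ lies in $\mathcal F$. Its deviation from $\frac12$ at $x_i$ has sign $\omega_i$ and magnitude at least $\delta$.

For any $t\in\mathbb R^d$, one of these deviation vectors therefore has inner product at least $\delta\|t\|_1$ with $t$. By the separating hyperplane theorem, their convex hull contains $[-\delta,\delta]^d$. So the points $z_i=(x_i,\frac12+u_i)$ form a $(d,\delta/2)$-ramp of slope $\frac12$ for $\mathcal F^+$.

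Theorem 2(a) at scale $\delta_0$ now gives

$$\mathcal R\ge c\min\{1,K/n\}.\tag5$$

For any $\delta$ we have $\mathcal R\ge c\min\{\delta^2,Kd(\delta)/n\}$, by Theorem 2(a) if $d(\delta)\ge4$ and by (5) otherwise. Next put $d=\min\{n,d(\delta)\}$. Then $\mathcal R\ge c\min\{1,K\delta^2d/n\}/\ln n$, by Theorem 2(b) if $\delta^2d\ge4$ and by (5) otherwise. Taking suprema over $\delta$ completes the proof. ∎

A natural class may contain ramps without any added feature.

**Corollary 2** *Let $\mathcal H$ be the class of functions from $[0,1]^D$ to $[0,1]$ that are 1-Lipschitz in the maximum metric. In the same range of $n$, $\gamma$ and $j$, up to powers of $\ln n$ and constants depending on $D$,*

$$\mathcal R(\mathcal H)\asymp\min\big\{1,\ (K/n)^{2/(2+D)}+K\,n^{-2/D}\big\}.$$

*Proof.* Points that are $\delta$-shattered are at least $2\delta$ apart, so $d(\delta)\le\delta^{-D}$. Thus $\alpha(m)\le m^{-2/(2+D)}$ and $\beta(n)\le n^{-\min\{1,2/D\}}$. Theorem 1 gives the upper bound.

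For $q\ge4$, list the grid $\{0,\frac1q,\dots,\frac{q-1}q\}^D$ lexicographically. On this grid $u$ is affine, with Lipschitz constant $\sum_{l=0}^{D-1}q^{-l}\le2$. Any perturbation bounded by $1/(4q)$ has Lipschitz constant at most $\frac12$ there. By Lipschitz extension and truncation, $\mathcal H$ has a $(q^D,\frac1{4q})$-ramp of slope $\frac14$.

Theorem 2(a) with $q=\max\{4,\lceil(n/K)^{1/(2+D)}\rceil\}$ gives the first term. If $D\ge3$ and $n\ge16^D$, Theorem 2(b) with $q=\lfloor n^{1/D}\rfloor$ gives the second. In the remaining cases the first term, capped at 1, already has the stated order. ∎

### 5.3 Choosing the lookahead

Suppose $d(\delta)\asymp\delta^{-p}$ for small $\delta$ in Corollary 1, or put $p=D$ in Corollary 2. The total number of transitions is $N=nj$. By (2), the number necessary and sufficient for a small squared error $\epsilon^2$ is, up to logarithms,

$$N\asymp K_1\,\epsilon^{-2-p}\cdot\max\Big\{1,\ \epsilon^2\,(K_1/j)^{p/2-1}\Big\}.$$

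The first factor is the Monte Carlo cost of $\epsilon^{-2-p}$ rollouts, each one horizon long. No lookahead improves on it, because the proof of Theorem 2(a) gives $c\min\{\delta^2,K_1d/N\}$ for every $j$.

- If $p\le2$, every lookahead up to the horizon attains this cost, including $j=1$.
- If $p>2$, it is attained only when $j$ is at least about $K_1\epsilon^{4/(p-2)}$. At fixed accuracy this is a fixed fraction of the horizon, and one-step data cost $K_1^{p/2}$ in place of $K_1$.

So in the minimax sense, the variance of long returns never makes short segments preferable.

## 6 Other Approaches

### 6.1 Related techniques

The backward Bellman equation underlies occupancy-ratio estimation [Hallak and Mannor, 2017] and expected eligibility traces [van Hasselt *et al.*, 2020]. The idea that weights need only be balanced against a value class appears in [Uehara *et al.*, 2020]. It is central to [Li and Jiang, 2026], the closest relative of Probe, which learns per-sample weights layer by layer and obtains data-dependent bounds.

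Online-learning analyses of TD go back to Schapire and Warmuth [1996]. Multiscale exponential weights come from Cesa-Bianchi and Lugosi [1999]. The saving in Lemma 2 resembles the total-variance argument of Azar *et al.* [2013]. What is new is inequality (4), which obtains that saving for weights that need not approximate any fixed function.

Pairwise differences are also used by van der Laan *et al.* [2026], who test TD errors against them directly. Mou *et al.* [2020] prove their lower bound for a misspecified class on a state space much larger than the sample. Theorem 2(b) needs exact representability on no more states than there are segments. Its parity boxes are in the spirit of [Cai *et al.*, 1992].

The exponent $p=2$ also separates well-specified from agnostic regression [Rakhlin *et al.*, 2017]. Our result shows that short lookahead brings the agnostic rate into a well-specified problem.

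### 6.2 New directions

Echo enumerates covers. We do not know whether polynomially many calls to an agnostic learning operator can achieve the same rate.

Our lookahead is a property of the data. The lower bounds for short segments do not apply to one-step updates made along a single long trajectory. The bounds are also worst-case, so they leave room for the advantages of TD on particular chains [Cheikhi and Russo, 2023].

## 7 Conclusion

For every hypothesis class, value determination needs no more data, up to logarithms, than $K$ times that of regression plus that of agnostic learning at accuracy $\epsilon/\sqrt K$. For convex symmetric classes with one added feature, and for Lipschitz functions, it needs no less. This settles the dependence on lookahead left open by the Bridge algorithm for these classes. Short lookahead is free up to the exponent $p=2$, and beyond it the extra cost is a power of the horizon.

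## References

[Alon *et al.*, 1997] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44, 1997.

[Anthony and Bartlett, 1999] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[Azar *et al.*, 2013] M. Azar, R. Munos, and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

[Cai *et al.*, 1992] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

[Cesa-Bianchi and Lugosi, 1999] N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 27, 1999.

[Cheikhi and Russo, 2023] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. In *ICML*, 2023.

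[Chen and Qi, 2022] X. Chen and Z. Qi. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.

[Duan *et al.*, 2021] Y. Duan, M. Wang, and M. Wainwright. Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002.

[Duan and Wainwright, 2022] Y. Duan and M. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899.

[Freedman, 1975] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

[Hallak and Mannor, 2017] A. Hallak and S. Mannor. Consistent on-line off-policy evaluation. In *ICML*, 2017.

[Li and Jiang, 2026] X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

[Mou *et al.*, 2020] W. Mou, A. Pananjady, and M. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.

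[Papavassiliou and Russell, 1999] V. Papavassiliou and S. Russell. Convergence of reinforcement learning with general function approximators. In *IJCAI*, 1999.

[Rakhlin *et al.*, 2017] A. Rakhlin, K. Sridharan, and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23, 2017.

[Schapire and Warmuth, 1996] R. Schapire and M. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 22, 1996.

[Sutton, 1988] R. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

[Tsitsiklis and Van Roy, 1997] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

[Uehara *et al.*, 2020] M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. In *ICML*, 2020.

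[van der Laan *et al.*, 2026] L. van der Laan, V. Syrgkanis, and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

[van Hasselt *et al.*, 2020] H. van Hasselt, S. Madjiheurem, M. Hessel, D. Silver, A. Barreto, and D. Borsa. Expected eligibility traces. arXiv:2007.01839.

[Xi and Xie, 2026] S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

[Xie and Jiang, 2021] T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.

## A Detailed Algorithm

Let $M=\lceil\log_2n\rceil$, $\delta_k=2^{-k}$ and $\ell_k=\ell(\delta_k)$. The sequence $\ell_k$ is nondecreasing. Write $[f]_b$ for $f$ truncated to $[-b,b]$.

**Echo** splits its segments into three batches of size $n$.

1. For $0\le k\le M$, take a $\delta_k$-cover $\mathcal N_k$ on the start states of the first batch, as in Fact A.
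2. Set $G_0=\pm\mathcal N_0$ and $b_0=1$. For $k\ge1$, set $b_k=9\delta_k$ and
$$G_k=\pm\{[h-h']_{b_k}:h\in\mathcal N_k,\ h'\in\mathcal N_{k-1}\}.$$
Use $l_k=3\ell_k$ at all levels.
3. Let $k_*$ minimize $\delta_k^2+K\ell_k/n$. Put $\mathcal N=\mathcal N_{k_*}$ and $L=2\ell_{k_*}+\ln(14/\eta)$.
4. For each $h,h'\in\mathcal N$, put $\phi=h-h'$ and compute
$$s(h,h')^2=\frac2n\sum_{\text{batch 2}}\phi(X_t)^2+\frac{4KL}n,$$
$$J(h,h')=\mathrm{Probe}\big(\phi,s(h,h')\big)-\frac1n\sum_{\text{batch 3}}\phi(X_t)h(X_t),$$
running Probe on the third batch.
5. Return the $\hat V\in\mathcal N$ that minimizes the score $\max_{h'}|J(\hat V,h')|/s(\hat V,h')$.

The covers generalize by the standard double-sample argument.

**Lemma 3** *Fix $f\in\mathcal H$, $\delta\in(0,1]$ and $L_0>0$. Draw $n$ independent states from $\pi$. With probability at least $1-e^{-L_0}$, every $h\in\mathcal H$ that is within $\delta$ of $f$ at these states satisfies*

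$$\pi(|h-f|>3\delta)\le q,\qquad\text{where } q=8(\ell(\delta)+L_0+1)/n .$$

*Proof.* Suppose some $h$ violates the claim, and draw $n$ more states. By Chernoff's bound, with probability at least $\frac12$, at least $qn/2$ of them have $|h-f|>3\delta$.

Take a $\delta$-cover of the unordered set of all $2n$ states. In that event, some member is within $2\delta$ of $f$ on the whole first sample, and farther than $2\delta$ at $qn/2$ or more states of the second. If corresponding states of the two samples are swapped at random, a fixed member has this property with probability at most $2^{-qn/2}$. The failure probability is therefore at most $2e^{\ell(\delta)}2^{-qn/2}\le e^{-L_0}$. ∎

*Proof of Theorem 1.* **The dictionary.** The definitions of $\ell$ and $\beta$ give $\delta_k^2\ell_k\le C(1+n\beta(n))\ln^2n$ for $k\le M$. Hence

$$\Gamma^2\le C(1+n\beta(n))\ln^4n.\tag6$$

Fix $f\in\mathcal H$ with $\|f-V^*\|\le\mathrm{opt}+1/n$. Let $h_k\in\mathcal N_k$ be within $\delta_k$ of $f$ on the first batch. Call $x$ *bad at level $k$* if $|h_k(x)-f(x)|>3\delta_k$. No state is bad at level 0.

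Put $L_0=\ln(2(M+1)/\eta)$. By Lemma 3, with probability at least $1-\eta/2$, the bad set at every level $k$ has mass at most $q_k=8(\ell_k+L_0+1)/n$. Condition on such a first batch, and let

$$g=h_0+\sum_{k=1}^M[h_k-h_{k-1}]_{b_k}\in G .$$

If $x$ is never bad, no truncation occurs and $g(x)=h_M(x)$. If $x$ is first bad at level $k$, the terms below level $k$ sum to $h_{k-1}(x)$. In that case $|g(x)-f(x)|\le6\delta_k+18\delta_k$. Thus

$$\|g-f\|^2\le9\delta_M^2+576\sum_k\delta_k^2q_k\le C(\Gamma^2+L_0)/n .$$

Let $h_*=h_{k_*}$ and $\epsilon_*=\|h_*-V^*\|$. We have shown that

$$\epsilon_G^2\le C\Big(\mathrm{opt}^2+\frac{\Gamma^2+L_0}n\Big),\qquad\epsilon_*^2\le C\big(\mathrm{opt}^2+\delta_{k_*}^2+q_{k_*}\big).\tag7$$

**The estimates.** Fix a pair $h,h'\in\mathcal N$. Apply Fact B to both signs with $\mu=\frac12$. Except with probability $2e^{-L}$, the second-batch average of $\phi^2$ is within $\|\phi\|^2/2+2L/n$ of $\|\phi\|^2$. Then

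$$\max\{\|\phi\|^2,KL/n\}\le s^2\le3\|\phi\|^2+8KL/n .$$

Given such a second batch, Lemma 2 applies. Fact B with $\mu=\sqrt{L/n}/(2s)$ also puts the third-batch average of $\phi h$ within $3s\sqrt{L/n}$ of $\langle\phi,h\rangle$, except with probability $2e^{-L}$.

The total failure probability over all pairs is at most $7|\mathcal N|^2e^{-L}\le\eta/2$. Outside this event, every pair satisfies

$$|J(h,h')-\langle h-h',V^*-h\rangle|\le s(h,h')\,\Delta,\qquad\Delta=C\sqrt K\Big(\epsilon_G+\frac{\Gamma+\sqrt L}{\sqrt n}\Big),$$

where we take $C\ge1$.

**The selection.** By Cauchy–Schwarz, $h_*$ has score at most $\epsilon_*+\Delta$, and hence so does $\hat V$. Let $r=\|\hat V-h_*\|$. Then $s(\hat V,h_*)\le2r+3\Delta$, and

$$r^2=\langle\hat V-h_*,\hat V-V^*\rangle+\langle\hat V-h_*,V^*-h_*\rangle\le(2r+3\Delta)(\epsilon_*+2\Delta)+r\epsilon_* .$$

So $r\le C(\epsilon_*+\Delta)$. With (7), this gives

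$$\|\hat V-V^*\|^2\le C\Big[K\,\mathrm{opt}^2+\frac{K(\Gamma^2+L_0)}n+\delta_{k_*}^2+\frac{K\ell_{k_*}}n\Big].\tag8$$

Write $\alpha=\alpha(n/K)$. If $\sqrt\alpha\ge1/16$, the theorem is trivial. Otherwise let $k\le M$ be the largest index with $\delta_k/16>\sqrt\alpha$. Then $\delta_k\le\max\{32\sqrt\alpha,1/n\}$, and the definition of $\alpha$ forces $Kd(\delta_k/16)/n\le\alpha$. By the choice of $k_*$, the last two terms of (8) are at most $C(\alpha+K/n)\ln^2n$. Substituting this and (6) proves the general bound.

For finite $\mathcal H$, take $\mathcal N=\mathcal H$ and the one-level dictionary $G_0=\pm\mathcal H$. Use $b_0=1$, $l_0=1+\ln|\mathcal H|$ and $L=\ln(7|\mathcal H|^2/\eta)$, and let $h_*$ be a best hypothesis. Then $\epsilon_G\le\epsilon_*=\mathrm{opt}$, and the same estimation and selection steps give the stated bound. ∎
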